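# The exact growth of cumulants under weak dependence

Claude

*Autonomous unpublished manuscript*

Tail estimates for dependent sums are often derived from a bound $nC^k(k!)^\gamma$ for the $k$th cumulant. For bounded sequences, Kallabis and Neumann obtained $\gamma=3$ under exponentially decaying covariances, and $\gamma=2$ is the classical value under geometric strong mixing. We prove that, up to exponential factors, the worst-case growth is $(k!)^{3/2}(\log k)^{k/2}$ in the first case and $(k!)^{3/2}$ in the second. More generally, for random fields on $\mathbb Z^d$ with dependence of order $e^{-\beta r^\theta}$ and $L^p$-norms of order $p^\nu$, the optimal exponent is $\max\{1+d/(2\theta),\ \nu+d/\theta\}$. We draw consequences for tail probabilities and show that Bernoulli shifts obey a different law.

*Keywords:* Bernoulli shifts; cluster expansion; cumulants; random fields; Statulevičius condition; strong mixing; weak dependence

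## Introduction

The method of cumulants turns one estimate, $|\Gamma_k(S_n)|\le nC^k(k!)^\gamma$, into an exponential inequality, a Cramér-type expansion and a moderate deviation principle; see Saulis and Statulevičius (1991) and Döring *et al.* (2022). The strength of all these conclusions is governed by $\gamma$. Bounded independent summands have $\gamma=1$, so the basic question is how much is lost through dependence.

For bounded, geometrically mixing sequences, Saulis and Statulevičius (1991, Chapter 4) give $\gamma=2$. Kallabis and Neumann (2006) worked under a covariance condition in the spirit of Doukhan and Louhichi (1999). They reported that they could not verify a key step in the monograph, and proved $\gamma=3$ by another argument. Doukhan and Neumann (2007) extended their bound to slower decay and unbounded variables. Related estimates for functionals of point processes are due to Eichelsbacher *et al.* (2015) and Fenzl (2019). To our knowledge, the correct exponent was not known under either dependence condition.

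This paper determines it. For every dimension, every stretched exponential rate and every polynomial growth of the $L^p$-norms, we prove upper and lower bounds for the $k$th cumulant which agree up to a factor $C^k$. In the setting of Kallabis and Neumann the exponent is $3/2$, with a logarithmic correction which is absent under mixing.

The earlier proofs bound each mixed cumulant through the largest gap between its indices and then count the indices. In effect they charge a block of $V$ variables its maximal size $V$. We charge it its standard deviation $\sqrt V$, plus a term for its tail. This requires a sharp moment inequality, and a cluster expansion for blocks which are only approximately independent.

Several ingredients have a history. Removing corridors on all scales is an idea of Merlevède *et al.* (2009, 2011), and averaging over covers goes back to Hoeffding (1963) and Janson (2004). The induction on ratios of partition functions follows Dobrushin (1996) and Kotecký and Preiss (1986). Cumulants of exactly $m$-dependent fields were estimated by Heinrich (1990). The lower bounds combine the hard-core measure of Shearer (1985), see also Scott and Sokal (2005), with products of signs of block sums, as used by Bradley and Pruss (2009).

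Section 2 states the two main theorems, which are proved in Sections 3 and 4. Section 5 applies the method to tail probabilities and Bernoulli shifts, with proofs in Section 6.

## 2. A sharp bound for cumulants

Let $(X_i)_{i\in\mathbb Z^d}$ be centred real random variables with moments of all orders. Stationarity is not assumed. Distances refer to the maximum norm. For a finite set $\Lambda$ we write $n=|\Lambda|$ and $S=\sum_{i\in\Lambda}X_i$, and $\Gamma_k$ denotes the $k$th cumulant. Fix $\beta,\theta>0$ and $\nu\ge0$. We consider two conditions.

**(A1)** There are $0<K\le M$ such that, for all $u,v\ge1$ and all sites $s_1,\dots,s_u,t_1,\dots,t_v$, repetitions allowed,
$$|\operatorname{cov}(X_{s_1}\cdots X_{s_u},X_{t_1}\cdots X_{t_v})|\le K^2M^{u+v-2}((u+v)!)^\nu e^{-\beta r^\theta},\tag{2.1}$$
where $r=\min_{i,j}|s_i-t_j|$.

**(A2)** There are $M>0$ and $L\ge1$ such that $\|X_i\|_p\le Mp^\nu$ for all $i$ and $p\ge1$, and
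$$\alpha(U,U')\le L(|U|+|U'|)^Le^{-\beta r^\theta}\tag{2.2}$$
for all finite sets $U,U'$ at distance $r\ge1$. Here $\alpha(U,U')$ is the strong mixing coefficient between $(X_i)_{i\in U}$ and $(X_i)_{i\in U'}$.

If $d=1$, we require (2.1) only when $\max s_i\le\min t_j$, and (2.2) only when $U$ lies to the left of $U'$. Thus Rosenblatt's mixing condition is covered. Put
$$a=\frac d\theta,\qquad \gamma=\max\Big\{1+\frac a2,\ a+\nu\Big\},\qquad G_k=k(k\log k)^{a/2}+k^{a+\nu}.$$
The letters $C,c$ denote positive constants which depend only on $d,\beta,\theta,\nu$, and on $L$ or $b$ where these parameters occur.

**Theorem 2.1.** *Let $\Lambda$ be finite and $k\ge2$.*

(i) *Under* (A1), $\ |\Gamma_k(S)|\le nK^2M^{k-2}(CG_k)^k$.

(ii) *Under* (A2), $\ |\Gamma_k(S)|\le n(CMk^\gamma)^k$.

For a stationary field, let $\kappa_k$ denote the limit of $\Gamma_k(S)/n$ along growing cubes. It exists for all the fields in the next theorem.

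**Theorem 2.2.** *For every $k\ge2$ there is a bounded, strictly stationary, finitely dependent field which*

(i) *satisfies* (A1) *with $K=M=1$ and has $|\kappa_k|\ge(cG_k)^k$,*

*and there is one which*

(ii) *satisfies* (A2) *with $M=L=1$ and has $|\kappa_k|\ge(ck^\gamma)^k$.*

(iii) *Given any positive sequence $\delta_k\to0$, each of these two classes contains a single strictly stationary field for which the respective lower bound, with $\delta_k$ in place of $c$, holds for infinitely many $k$.*

*For $d=1$, the fields satisfying* (A2) *have Rosenblatt coefficients at most $e^{-\beta r^\theta}$.*

***Remark 1.*** (i) The hypothesis of Kallabis and Neumann (2006) gives (A1) with $d=\theta=1$, $\nu=0$ and constants $2K$, $2(K\vee M)$. Theorem 2.1 therefore replaces the order $(k!)^3$ in their Lemma 3.2 by $(k!)^{3/2}(\log k)^{k/2}$. The factor $K^2$, which is useful for sparse data, is retained. For general $\theta$ and $\nu$, the exponent of Doukhan and Neumann (2007) is $2+a+\nu$.

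(ii) There is a transition at $a+2\nu=2$. Above it, the largest cumulants come from a rare event on one block. Below it, they come from a joint dependence among $k$ blocks, any $k-1$ of which look independent. For bounded fields with exponential decay, $\gamma=3/2$ if $d=1$ and $\gamma=d$ if $d\ge2$.

(iii) We have $\gamma>1$ for every $\theta$. Hence even a bounded stationary sequence with mixing rate $e^{-r^{100}}$ can have a series $\sum\kappa_kz^k/k!$ which diverges for all $z\ne0$.

## 3. Proof of Theorem 2.1

We normalize to $M=1$, so that $K\le1$. Since the variables are centred, (2.1) with $u=1$ gives
$$|\mathrm E[X_{t_1}\cdots X_{t_m}]|\le K^2(m!)^\nu,\qquad m\ge1.\tag{3.1}$$
We shall often use $m!\,m'!\le(m+m')!$ and the identity
$$\mathrm E[F_1\cdots F_l]-\mathrm EF_1\cdots\mathrm EF_l=\sum_{j<l}\mathrm EF_1\cdots\mathrm EF_{j-1}\operatorname{cov}(F_j,F_{j+1}\cdots F_l).\tag{3.2}$$

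Suppose that $d=1$, and consider the covariance of two products with $m$ factors in all, whose index sets are interlaced and at distance $r\ge1$. Cut the union of these sets into maximal runs belonging to the same product, and apply (3.2) to each of the three expectations in the covariance. This yields at most $2m$ terms. Each is a covariance across an ordered gap of length at least $r$, multiplied by expectations of the remaining factors. We call this *splitting into runs*.

Together with (3.1), which covers $r=0$, this shows that the ordered form of (2.1) implies the unrestricted form with constants $2K$ and $2M$. After rescaling, we may use the unrestricted form in this section.

**Lemma 3.1.** (i) *If independent fields $X^{(j)}$ satisfy* (A1) *with $M=1$ and a common $K$, and $\sum|q_j|\le1/2$, then so does $\sum q_jX^{(j)}$.*

(ii) *Condition* (A2) *implies* (A1), *with $\beta/2$ in place of $\beta$ and both constants equal to $CM$.*

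***Proof.*** (i) Expand both products, and put $m=u+v$. The coefficients have total modulus at most $2^{-m}$. Each resulting covariance has the form $\prod_j\mathrm E[F_jF_j']-\prod_j\mathrm EF_j\,\mathrm EF_j'$, where $F_j,F_j'$ are monomials in $X^{(j)}$ and at most $m$ values of $j$ occur. By telescoping, (2.1) and (3.1), it is at most $mK^2(m!)^\nu e^{-\beta r^\theta}$ in modulus. Finally, $m2^{-m}\le1$.

(ii) By Hölder's inequality, a product of $u$ variables has $L^4$-norm at most $(CM)^u(u!)^\nu$. This settles the case $r=0$. For $r\ge1$, use the inequality of Davydov (1968),
$$|\operatorname{cov}(F,F')|\le C\alpha^{1/2}\|F\|_4\|F'\|_4,\tag{3.3}$$
where $\alpha$ is the mixing coefficient between $F$ and $F'$, and note that $L(u+v)^L\le C^{u+v}$. □

The next estimate will be used to control truncated exponential series.

**Lemma 3.2.** *Let $a+\nu>1$. There is $\eta\in(0,1/2]$ such that, for $p,s>0$, $x=s^ap^{1-\nu}$ and all integers $0\le l\le p$,*
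$$(xl^{\nu-1})^l\le\exp\big(2aps\min\{s,1/s\}^\eta\big).$$
*The left-hand side is read as $1$ if $l=0$.*

***Proof.*** Choose $\eta$ with $(1+\eta)(1-\nu)\le a$. Let $l=yp$ with $0<y\le1$, and let $q=(1\pm\eta)/a$. Since $\log t\le t^q/q$,
$$l\log(s^ay^{\nu-1})\le pq^{-1}s^{aq}y^{1-q(1-\nu)}\le2aps^{1\pm\eta}.\qquad\square$$

For finitely supported real weights $w$, write $S(w)=\sum w_iX_i$.

**Lemma 3.3.** *Assume* (A1) *with $M=1$. Let $b>1$ and $b\ge a+\nu$. Then, for all integers $p\ge2$,*
$$\mathrm E|S(w)|^p\le K^2C^p\big(\sqrt p\,\|w\|_2+p^b\|w\|_\infty\big)^p.$$

***Proof.*** Increasing $\nu$, we assume that $b=a+\nu$. By the Cauchy–Schwarz inequality it suffices to treat even $p$. By Jensen's inequality and Lemma 3.1(i), we may replace $X$ by $(X-X')/4$, where $X'$ is an independent copy. All odd moments then vanish, so
$$\Psi(w)=\sum_{m=0}^p\frac{\mathrm ES(w)^m}{m!}$$
is convex in $w$ and has non-negative terms.

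We first estimate $D(w)=\sum_{m=2}^pm(m!)^{\nu-1}\|w\|_1^m$. Choose $C_1$ such that $m(m!)^{\nu-1}\le C_1^{l+1}2^{-l}l^{(\nu-1)l}$ whenever $m=l+2$, and put $\lambda_0=p^{1-b}/C_1$. Suppose that $w$ is supported in a cube of side $\ell$ and $\|w\|_\infty\le\lambda_0$. Then $\|w\|_1^2\le\ell^d\|w\|_2^2$ and $C_1\|w\|_1\le(\ell^\theta/p)^ap^{1-\nu}$. Lemma 3.2 gives
$$D(w)\le2C_1\ell^d\|w\|_2^2\,e^{2a\ell^\theta\phi(\ell)},\qquad \phi(\ell)=\min\{\ell^\theta/p,\ p/\ell^\theta\}^\eta.\tag{3.4}$$

For $j\ge0$ define
$$\ell_j=2^j,\qquad g_j=\Big\lceil\ell_j^{1/2}+\ell_{j+1}\big(4a\phi(\ell_{j+1})/\beta\big)^{1/\theta}\Big\rceil,\qquad\pi_j=(1+g_j/\ell_j)^{-d},$$
and $\lambda_{j+1}=\pi_j\lambda_j$. The numbers $\phi(\ell_j)$ decrease geometrically on both sides of $\ell_j^\theta\approx p$. Hence $\sum g_j/\ell_j\le C$ and $\prod\pi_j\ge c$, uniformly in $p$.

We prove by induction that
$$\Psi(w)\le\exp(A_jK^2\|w\|_2^2)\tag{3.5}$$
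whenever $w$ is supported in a cube of side $\ell_j$ and $\|w\|_\infty\le\lambda_j$. For $j=0$, this follows from (3.1) and (3.4), with $A_0=2C_1e^{2a}$.

Let $w$ be admissible at level $j+1$. Take the periodic pattern of cubes of side $\ell_j$ separated by corridors of width $g_j$, and shift it uniformly at random. Each site is covered with probability $\pi_j$. Let $w'$ equal $w/\pi_j$ on the covered sites and zero elsewhere. The average of $w'$ is $w$, so $\Psi(w)$ is at most the average of $\Psi(w')$.

Fix the shift and let $w'_Q$ be the restriction of $w'$ to a cube $Q$ of the pattern. Let $S^*$ be a sum of independent copies of the variables $S(w_Q')$. Expanding into monomials and using (3.2), we obtain
$$|\mathrm ES(w')^m-\mathrm E(S^*)^m|\le\|w'\|_1^m\,mK^2(m!)^\nu e^{-\beta g_j^\theta}.$$
Since all moments are non-negative, $\sum_{m\le p}\mathrm E(S^*)^m/m!\le\prod_Q\Psi(w_Q')$. Consequently,
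$$\Psi(w')\le\exp(A_jK^2\|w'\|_2^2)+K^2D(w')e^{-\beta g_j^\theta}\le\exp\big((A_j+e_j)K^2\|w'\|_2^2\big),$$
where $e_j=2C_1\ell_{j+1}^de^{-\beta g_j^\theta/2}$, by (3.4) and the choice of $g_j$. Thus (3.5) holds with $A_{j+1}=(A_j+e_j)/\pi_j^2$.

As $g_j\ge2^{j/2}$, we have $\sum e_j\le C$, and so $\sup A_j\le C$. We have shown that $\Psi(w)\le\exp(CK^2\|w\|_2^2)$ whenever $\|w\|_\infty\le cp^{1-b}$. For arbitrary $w\ne0$, take $\lambda=\min\{\sqrt p/\|w\|_2,\ cp^{1-b}/\|w\|_\infty\}$. Then
$$\lambda^p\,\mathrm ES(w)^p/p!\le\Psi(\lambda w)-1\le e^{CK^2p}-1\le K^2e^{Cp}.\qquad\square$$

Next we need a convergence criterion for cluster expansions which tolerates an error in the factorization. In a graph, $N(A)$ denotes a set $A$ together with its neighbours.

**Lemma 3.4.** *Let $\mu$ be a complex function on the vertex subsets of a finite graph $T$, with $\mu(\emptyset)=1$. Put $Z_U=\sum_{U'\subseteq U}\mu(U')$. Suppose that $|\mu(U)|\le\prod_{x\in U}\delta_x$ for all $U$, and that*
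$$|\mu(U\cup U')-\mu(U)\mu(U')|\le\varepsilon\prod_{x\in U\cup U'}\delta_x\qquad\text{if }U'\cap N(U)=\emptyset.$$
*Suppose also that there are $t_x\in[0,1/2]$ such that, with $\tau_x=\sum_{y\in N(x)}t_y$,*
$$2\delta_xe^{3\tau_x}\le t_x,\qquad\varepsilon\exp\Big(3\sum_{y\in T}t_y\Big)\le1.$$
*Then no $Z_U$ vanishes, and $|Z_U/Z_{U\setminus x}-1|\le t_x$ for all $x\in U$.*

***Proof.*** We use induction on $|U|$. By the induction hypothesis, for $U'\subseteq U\setminus x$,
$$|Z_{U'}/Z_{U\setminus x}|\le\exp\Big(2\sum_{y\in U\setminus U'}t_y\Big).$$
Split each subset of $U$ containing $x$ into the connected component $A$ of $x$ and the rest. This gives
$$Z_U-Z_{U\setminus x}=\sum_A\mu(A)Z_{U\setminus N(A)}+\mathcal E,\qquad|\mathcal E|\le\varepsilon\delta_x\prod_{y\in T}(1+\delta_y).$$
Taking $U'=\emptyset$ above, we find that $|\mathcal E/Z_{U\setminus x}|\le\delta_x\le t_x/2$.

After division by $Z_{U\setminus x}$, the sum is bounded by $\sum_A\prod_{y\in A}\delta_ye^{2\tau_y}$. Let $f_h(x)$ be the latter sum taken over all connected $A\ni x$ with at most $h$ points. Removing $x$ from $A$ leaves components which contain distinct neighbours of $x$. Hence
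$$f_{h+1}(x)\le\delta_xe^{2\tau_x}\prod_{y\in N(x)}(1+f_h(y)).$$
Induction on $h$ gives $f_h(x)\le t_x/2$, which completes the proof. □

We define $\log Z_U$ by adding the principal logarithms of successive ratios. Then $|\log Z_U|\le2\sum_{x\in U}t_x$, and $\log Z_U$ is analytic in any parameter on which $\mu$ depends analytically.

For a multi-index $\mathbf m=(m_x)$, write $|\mathbf m|=\sum m_x$, $\mathbf m!=\prod m_x!$ and $Y^{\mathbf m}=\prod Y_x^{m_x}$.

**Lemma 3.5.** *Let $k\ge2$ and $K\le1$, and let $(Y_x)_{x\in\mathbb Z^d}$ have at most $n$ non-zero members. Suppose that $|\mathrm EY^{\mathbf m}|\le K^2\mathbf m!$ for $1\le|\mathbf m|\le k$, and that*
$$|\operatorname{cov}(Y^{\mathbf m},Y^{\mathbf m'})|\le K^2\,\mathbf m!\,\mathbf m'!\,e^{-k\rho^\theta}\tag{3.6}$$
*whenever $|\mathbf m|+|\mathbf m'|\le k$ and the two supports are at distance $\rho\ge2$. Then $|\Gamma_k(\sum Y_x)|\le nK^2C^kk!$.*

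***Proof.*** We have $\Gamma_k(\sum Y_x)=k!\sum_{|\mathbf m|=k}c_{\mathbf m}$, where $c_{\mathbf m}$ is the coefficient of $z^{\mathbf m}$ in the formal series $\log\mathrm E\exp(\sum z_xY_x)$.

Fix $\mathbf m$ with support $T$, and join points of $T$ at distance one. Put $\delta=e^{-3^d}/6$. On the polydisc $|z_x|\le\delta/2$ define
$$\xi_x=\sum_{j=1}^{m_x}\frac{(z_xY_x)^j}{j!},\qquad\mu(U)=\mathrm E\prod_{x\in U}\xi_x.$$
Then $Z_U=\mathrm E\prod_{x\in U}(1+\xi_x)$. Since $c_{\mathbf m}$ involves only moments with multi-index at most $\mathbf m$, it is also the coefficient of $z^{\mathbf m}$ in $\log Z_T$.

Lemma 3.4 applies with $\delta_x=\delta$, $t_x=1/3$ and $\varepsilon=e^{-k}$. Thus $|Z_U|\ge(2/3)^{|U|}$ and $|\log Z_T|\le k$. We also have $|Z_T-1|\le K^22^k$. Using the last bound if $K^22^k\le1/2$, and the preceding one otherwise, we get $|\log Z_T|\le K^2C^k$. Cauchy's inequality yields $|c_{\mathbf m}|\le K^2C^k$.

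Let $\rho\ge1$ be the least integer such that $T$ becomes connected when all points at distance at most $\rho$ are joined. If $\rho\ge2$, then $T$ splits into non-empty sets $U,U'$ at distance at least $\rho$. By (3.6),
$$\Big|\frac{Z_T}{Z_UZ_{U'}}-1\Big|\le K^2e^{-k\rho^\theta}\big(\tfrac32(1+\delta)\big)^k\le\frac12.$$
Neither $\log Z_U$ nor $\log Z_{U'}$ contains the monomial $z^{\mathbf m}$. Cauchy's inequality, applied to $\log Z_T-\log Z_U-\log Z_{U'}$, therefore gives
$$|c_{\mathbf m}|\le K^2C^ke^{-k\rho^\theta}.$$
After enlarging $C$, this also holds for $\rho=1$.

A support with a given value of $\rho$ is the range of a walk with $2k$ steps of length at most $\rho$. There are thus at most $n(2\rho+1)^{2dk}$ relevant supports, each carrying at most $2^k$ multi-indices. The lemma follows because
$$\sum_{\rho\ge1}\big((2\rho+1)^{2d}e^{-\rho^\theta}\big)^k\le C^k.\qquad\square$$

***Proof of Theorem 2.1.*** In case (ii), we rescale so that (A1) holds with $K=M=1$ and $\beta/2$ in place of $\beta$, using Lemma 3.1(ii).

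Partition $\mathbb Z^d$ into cubes $Q_x=Rx+\{0,\dots,R-1\}^d$. Put $V=R^d$ and $Y_x=\sum_{i\in Q_x\cap\Lambda}X_i$. Let $\mathbf m$ have support $T$ and $|\mathbf m|=m\ge2$. By the multinomial theorem,
$$\frac{|Y^{\mathbf m}|}{\mathbf m!}\le\frac1{m!}\Big(\sum_{x\in T}|Y_x|\Big)^m\le\frac1{m!}\sum_{\omega\in\{\pm1\}^T}\Big|\sum_{x\in T}\omega_xY_x\Big|^m.$$
Each signed sum is of the form $S(w)$ with $\|w\|_\infty\le1$ and $\|w\|_2^2\le mV$. Lemma 3.3 with $b=\gamma$ gives
$$\mathrm E|Y^{\mathbf m}|\le K^2\,\mathbf m!\,\big(C(\sqrt V+m^{\gamma-1})\big)^m.$$
We apply this to $\mathbf m$ and to $4\mathbf m$, and use $(4\mathbf m)!\le4^{4m}(\mathbf m!)^4$ and $\mathrm EY_x=0$. With $H=C(\sqrt V+k^{\gamma-1})\ge1$, it follows that
$$|\mathrm EY^{\mathbf m}|\le K^2\mathbf m!H^{|\mathbf m|},\qquad\|Y^{\mathbf m}\|_4\le\mathbf m!H^{|\mathbf m|},\qquad1\le|\mathbf m|\le k.\tag{3.7}$$

It remains to choose $R$ so that the variables $Y_x/H$ satisfy (3.6). Note that $|x-y|\ge\rho\ge2$ implies that $Q_x$ and $Q_y$ are at distance at least $\rho R/2$.

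In case (i), expansion into monomials gives
$$|\operatorname{cov}(Y^{\mathbf m},Y^{\mathbf m'})|\le K^2(Vk^\nu)^ke^{-\beta(\rho R/2)^\theta}.$$
So (3.6) holds for $R=\lceil(C_2k\log k)^{1/\theta}\rceil$ with $C_2$ large enough.

In case (ii), we use (3.3) and (3.7), after splitting into runs if $d=1$. This gives
$$|\operatorname{cov}(Y^{\mathbf m},Y^{\mathbf m'})|\le Ck(kV)^{L/2}e^{-\beta(\rho R/2)^\theta/2}\,\mathbf m!\,\mathbf m'!\,H^{|\mathbf m|+|\mathbf m'|}.$$
Here $R=\lceil(C_2k)^{1/\theta}\rceil$ suffices.

Lemma 3.5 now yields $|\Gamma_k(S)|\le nK^2(CkH)^k$. Finally, $kH\le CG_k$ in case (i), and $kH\le Ck^\gamma$ in case (ii). □

## 4. Proof of Theorem 2.2

For bounded $k$, independent centred Bernoulli variables with a transcendental parameter suffice, since none of their cumulants of order $k\ge2$ vanishes. So let $k$ be large. Put $\epsilon=e^{-C_0k}$, where $C_0$ is a large constant.

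We shall scatter disjoint copies of a box $Q$ over the lattice. Its volume will be at most polynomial in $k$. Call distinct sites $x,y$ adjacent if $x+Q$ and $y+Q$ overlap, so that $|N(x)|\le\Delta:=2^d|Q|$. A *packing* is a set without adjacent pairs. For finite $U$ define
$$\Xi_U(y)=\sum_{T\subseteq U\text{ a packing}}\ \prod_{x\in T}y_x.$$
If $|y_x|\le y^*\le1/(20\Delta)$, Lemma 3.4 applies with $\varepsilon=0$ and $t_x=4y^*$. In particular, $\Xi_U>0$ for real $y$. Moreover,
$$\frac{\Xi_U}{\Xi_{U\setminus x}}=1+y_x\frac{\Xi_{U\setminus N(x)}}{\Xi_{U\setminus x}}=1+y_x+O(\Delta y^{*2}),$$
and hence
$$\Big|\log\Xi_U(y)-\sum_{x\in U}y_x\Big|\le C\Delta y^{*2}|U|.\tag{4.1}$$

There is a stationary $\{0,1\}$-valued field $\chi$, Shearer's measure, such that
$$\mathrm E\prod_{x\in T}\chi_x=\epsilon^{|T|}\,\mathbf 1\{T\text{ is a packing}\}.\tag{4.2}$$
Indeed, by inclusion–exclusion, (4.2) assigns to the event that $\chi=1$ exactly on a packing $T$ within $U$ the positive mass $\epsilon^{|T|}\Xi_{U\setminus N(T)}(-\epsilon)$. These distributions are consistent. We call $x+Q$ *occupied* if $\chi_x=1$. By (4.2), the restrictions of $\chi$ to $U$ and $U'$ are independent if $U'\cap N(U)=\emptyset$.

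**First construction.** Let $R$ be odd and $V=R^d$. Let $Q$ be a row of $k$ adjacent cubes $Q^1,\dots,Q^k$ of side $R$. On $\{\pm1\}^Q$ define
$$F(\omega)=\prod_{j=1}^k\operatorname{sign}\Big(\sum_{i\in Q^j}\omega_i\Big).$$
Given $\chi$, fill the occupied boxes independently with signs having density $1+F$ relative to the uniform law. Fill all other sites with independent uniform signs. Call the resulting field $X$.

We first show that sets $U,U'$ at distance at least $2R$ carry independent variables. Let $F_{x,U}$ be the translate of $F$ to $x+Q$, averaged over the coordinates outside $U$. It vanishes unless $U$ meets all $k$ cubes of $x+Q$. By (4.2), the density of $(X_i)_{i\in U}$ is
$$\sum_{T\text{ a packing}}\ \prod_{x\in T}\epsilon F_{x,U}.$$
If $U\cup U'$ meets all the cubes of a box, then only one of the two sets meets that box, since points in equal or neighbouring cubes are at distance less than $2R$. A box all of whose cubes meet $U$ lies within distance $R-1$ of $U$. It is therefore disjoint from any such box for $U'$. Hence the density for $U\cup U'$ factorizes.

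Let $\pi_V$ be the probability that $V-1$ uniform signs add up to zero. Then $(2V)^{-1/2}\le\pi_V\le V^{-1/2}$. Changing one coordinate alters the sign of a cube sum with probability $\pi_V$. Consequently, under the uniform law, $\mathrm E[F\prod_{i\in A}\omega_i]$ has three properties:

- its modulus is at most $\pi_V^k$;
- it is zero if $A$ misses one of the cubes;
- it equals $\pi_V^k$ if $A$ has exactly one point in each cube.

Conditioning on $\chi$, we obtain
$$\Big|\mathrm E\prod_{i\in A}X_i\Big|\le V^{-k/2}\qquad\text{for all finite }A\ne\emptyset.\tag{4.3}$$
This expectation is zero if $|A|<k$. If $|A|=k$, it equals $\epsilon\pi_V^k$ times the number of boxes in each cube of which $A$ has one point.

Thus the moments of $S$ of order less than $k$ are those of a sum of independent signs. The $k$th moment, and with it the $k$th cumulant, is larger by
$$k!\,\epsilon\pi_V^k\sum_x\prod_{j=1}^k|\Lambda\cap(x+Q^j)|.$$
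The $k$th cumulant of a single sign is at most $k!$ in modulus, because $|\log\cosh z|\le1$ for $|z|\le1$. It follows that
$$\kappa_k\ge k!\big(\epsilon(V/2)^{k/2}-1\big)\ge(ck\sqrt V)^k,\tag{4.4}$$
provided that $V$ exceeds a constant.

To obtain (A1), take for $R$ the largest odd integer not exceeding $(c_1k\log k)^{1/\theta}$, where $c_1=a/(2^{\theta+1}\beta)$. For large $k$ we have $R\ge k^{1/\theta}$, and so $V^{-k/2}\le e^{-\beta(2R)^\theta}$. The covariance in (2.1) is at most $1$ in modulus if $r=0$. It is at most $2V^{-k/2}$ if $r\ge1$, by (4.3), and it is zero if $r\ge2R$. Hence $X/2$ satisfies (A1) with $K=M=1$, and its $k$th cumulant per site is at least $(ck(k\log k)^{a/2})^k$.

To obtain (A2), take instead an odd $R$ with $k^{1/\theta}\le R\le k^{1/\theta}+2$. Modify the field by treating all boxes which meet $U$ as unoccupied. This changes it with probability at most $\epsilon|Q||U|$, and makes its values on $U$ independent of those elsewhere. Thus $\alpha(U,U')\le3\epsilon|Q||U|$. The coefficient vanishes for $r\ge2R$, so for large $C_0$,
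$$\alpha(U,U')\le2^{-k}|U|e^{-\beta r^\theta}.\tag{4.5}$$
If $d=1$ and $U$ lies to the left of a cut and $U'$ to its right, it suffices to discard the boxes which straddle the cut. This gives (4.5) without the factor $|U|$. By (4.4), $\kappa_k\ge(ck^{1+a/2})^k$.

**Second construction.** Let $Q$ be a single cube of side $R=\lceil k^{1/\theta}\rceil$, and $V=R^d$. Let $I_i$ be the indicator that $i$ lies in an occupied box, and put
$$X_i=k^\nu(I_i-\epsilon V).$$
Sets at distance at least $2R$ again carry independent variables, and (4.5) and its one-dimensional variant follow as before.

We have $\mathrm E|X_i|^p\le2\epsilon Vk^{\nu p}$ for $p\ge1$. Since $k^p\le e^kp^p$, this gives $\|X_i\|_p\le p^\nu$, so (A2) holds. Since $k^m\le e^km!$, Hölder's inequality bounds the covariance in (2.1) by
$$4\epsilon Ve^{\nu k}((u+v)!)^\nu\le((u+v)!)^\nu e^{-\beta(2R)^\theta}.$$
So (A1) holds as well.

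Let $v_x=|\Lambda\cap(x+Q)|$ and $U=\{x:v_x>0\}$. By (4.2),
$$\mathrm E\exp\Big(z\sum_{i\in\Lambda}I_i\Big)=\Xi_U(y),\qquad y_x=\epsilon(e^{zv_x}-1).$$
On the disc $|z|\le k/V$ we can use (4.1) with $y^*=\epsilon e^k$. Cauchy's inequality gives
$$\Big|\Gamma_k\Big(\sum_{i\in\Lambda}I_i\Big)-\epsilon\sum_xv_x^k\Big|\le C\Delta\epsilon^2e^{2k}V^k|U|.$$
Dividing by $n$ and letting $\Lambda$ grow, we get $\kappa_k\ge\frac12\epsilon(k^\nu V)^k\ge(ck^{a+\nu})^k$. Taking the better of the two constructions proves (i) and (ii).

**A single field.** We treat (A1); for (A2), read $k^\gamma$ for $G_k$. Let $X^{(k)}$ be independent fields as constructed above, and put
$$X=\sum_{j\ge1}q^jX^{(k_j)},$$
with a small constant $q\le1/3$ and a rapidly increasing sequence $(k_j)$.

In the first class, $X$ satisfies (A1) by Lemma 3.1(i). In the second class, (A2) follows from (4.5), because strong mixing coefficients are subadditive over independent families (Bradley 2005, Theorem 5.1). By Theorem 2.1 and dominated convergence,
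$$\kappa_m(X)=\sum_jq^{jm}\kappa_m(X^{(k_j)}).$$

For $m=k_j$, the $j$th term has modulus at least $(q^jcG_m)^m$. By Theorem 2.1, the later terms total at most $2(q^{j+1}CG_m)^m$, which is less than a quarter of this if $q$ is small.

The earlier terms come from a fixed bounded, finitely dependent field. Such a field satisfies (A1) with $\nu=0$ and arbitrarily large $\theta$. Its $m$th cumulant per site is therefore $O(m^{\gamma'm})$ for some $\gamma'<\gamma$. Choose $k_j$ so large that these terms also contribute less than a quarter, and that $\delta_{k_j}\le q^jc/2$. This proves (iii). □

## 5. Tail probabilities and Bernoulli shifts

We recall two results for a centred random variable $\xi$. If $b\ge1$ and $|\Gamma_k(\xi)|\le(k!/2)^bAB^{k-2}$ for all $k\ge2$, then by Bentkus and Rudzkis (1980),
$$P(\xi\ge t)\le\exp\Big(-\frac{t^2/2}{A+B^{1/b}t^{2-1/b}}\Big),\qquad t\ge0.\tag{5.1}$$

Suppose next that $\operatorname{var}\xi=1$, $b>1$ and $|\Gamma_k(\xi)|\le(k!)^b\Delta^{2-k}$ for all $k\ge3$. Then, as $\Delta\to\infty$ with $0\le x=o(\Delta^{1/(2b-1)})$,
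$$P(\xi\ge x)=(1-\Phi(x))\exp\Big(\sum_{j=3}^m\lambda_jx^j\Big)(1+o(1)),\qquad m=\Big\lceil\frac1{b-1}\Big\rceil+1.\tag{5.2}$$
Here $\Phi$ is the standard normal distribution function. The Cramér–Petrov coefficient $\lambda_j=O(\Delta^{2-j})$ is a polynomial in $\Gamma_3(\xi),\dots,\Gamma_j(\xi)$. See Rudzkis *et al.* (1978) and Döring *et al.* (2022, Theorem 2.3).

Let $\sigma^2=\operatorname{var}S$. Theorem 2.1 has the following immediate consequence.

**Corollary 5.1.** *Assume* (A1), *or assume* (A2) *and put $K=M$. Let $b=\gamma$, except that under* (A1) *with $a+2\nu\le2$ we take any $b>\gamma$.*

(i) *Inequality* (5.1) *holds for $\xi=S$, with any positive $A\ge\sigma^2$ and $B=CM\max\{nK^2/A,1\}$.*

(ii) *If $K,M$ are fixed and $\sigma^2/n$ is bounded away from zero, then* (5.2) *holds for $\xi=S/\sigma$ and $0\le x=o(n^{1/(4b-2)})$.*

Under (A1), no larger power of $n$ is possible in part (ii).

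**Proposition 5.2.** *Along suitable sequences $n\to\infty$, the following occur for fields, depending on $n$, which satisfy* (A1) *with $K=M=1$ and $\sigma^2\asymp n$.*

(i) *The cumulants of two sums agree up to an order tending to infinity, but the ratio of their probabilities $P(S\ge x\sigma)$ tends to $2$ at some $x\asymp(n\log n)^{1/(2+2a)}$.*

(ii) *If $a+\nu>1$, then $P(S\ge x\sigma)\ge e^{-x^2/4}$ at some $x\asymp n^{1/(4(a+\nu)-2)}$.*

***Remark 2.*** (i) In the setting of Kallabis and Neumann (2006), the power $t^{5/3}$ in their inequality can be replaced by any power above $t^{4/3}$. The exponent of the Cramér zone rises from $1/10$ to its optimal value $1/4$.

(ii) If $\gamma=a+\nu$, Proposition 5.2(ii) shows that the power $t^{2-1/\gamma}$ cannot be lowered under (A1). We make no such claim when $\gamma>a+\nu$. In that regime Lemma 3.3 is stronger in the far tail, as are the inequalities of Merlevède *et al.* (2009) for mixing sequences, although neither keeps the exact Gaussian term.

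Many weakly dependent models are functions of independent inputs. We show that the term $1+a/2$ is absent for them.

**(A3)** There are independent random elements $(\zeta_j)_{j\in\mathbb Z^d}$ and $M>0$ such that, for all $i$ and all $p,r\ge1$,
$$\|X_i\|_p\le Mp^\nu,\qquad\big\|X_i-\mathrm E[X_i\mid\zeta_j:|j-i|\le r]\big\|_2\le Me^{-\beta r^\theta}.$$

**Theorem 5.3.** *Assume* (A3). *If $b>1$ and $b\ge a+\nu$, then $|\Gamma_k(S)|\le n(CMk^b)^k$ for all $k\ge2$. No exponent $b<a+\nu$ is valid for the whole class.*

The conclusions of Corollary 5.1 then hold with this $b$ and $K=M$. For $d=1$, $\theta\le1$ and $\nu\ge1$, the resulting zone was obtained by Jirak (2026, Theorem 2.7), with a sharper relative error. His proof, like ours, compares successive finitely dependent approximations.

Theorems 2.2(iii) and 5.3 also separate the dependence concepts. There is a bounded, strictly stationary, geometrically strongly mixing sequence which has no representation (A3) with $\nu=0$ and $\theta>2/3$, whatever the inputs $\zeta_j$. Indeed, such a representation would force an exponent below $3/2$.

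## 6. Proofs of the results on tail probabilities and Bernoulli shifts

***Proof of Proposition 5.2.*** (i) Let $\Lambda=Q$ be the row of $k$ cubes from the first construction, with $R$ chosen for (A1). Then $n=kV\asymp k(k\log k)^a$. Let $P_0$ be the uniform law on the signs in $Q$, and let $P_1$ have density $1+F$. The arguments of Section 4 show that both fields, after division by $2$, satisfy (A1). The cumulants of their sums agree up to order $k-1$.

Put $x=2\sqrt{k\log k}\asymp(n\log n)^{1/(2+2a)}$. Under $P_0$, condition on the sum of all the signs being $s\ge x\sqrt n$. By the inequality of Hoeffding (1963) for sampling without replacement, a given cube has a negative sum with probability at most $\exp(-s^2/(2kn))\le k^{-2}$. So $F=1$ with conditional probability at least $1-1/k$. The ratio of the two tail probabilities therefore lies between $2-2/k$ and $2$.

(ii) Take $Q$ and $\epsilon$ from the second construction. Let $I$ be a Bernoulli variable with mean $\epsilon$, and put
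$$X_i'=k^\nu\mathbf 1_Q(i)(I-\epsilon).\tag{6.1}$$
This field satisfies (A1) by the same calculation as in Section 4. By Lemma 3.1(i), so does $X_i=(X_i'+\omega_i)/4$, where the $\omega_i$ are independent uniform signs.

For a small constant $\delta$, choose $\Lambda\supseteq Q$ with $n=\lfloor\delta k^{2(a+\nu)-1}\rfloor$. This is possible for large $k$, since $2(a+\nu)-1>a$. Then $16\sigma^2=n+o(1)$ and $P(4S\ge k^{a+\nu}/2)\ge\epsilon/2$. This threshold corresponds to $x^2\sim k/(4\delta)$. For small $\delta$ we have $\epsilon/2\ge e^{-x^2/4}$. □

***Proof of Theorem 5.3.*** Take $M=1$ and, increasing $\nu$, assume that $b=a+\nu$. Put $\ell_j=2^j$. Let $X_i^{(j)}$ be the conditional expectation in (A3) with $r=\ell_j$, and let $X_i^{(-1)}=0$. For each dyadic cube $Q$ of side $\ell_j$ which meets $\Lambda$, define
$$Y_Q=\sum_{i\in Q\cap\Lambda}(X_i^{(j)}-X_i^{(j-1)}).$$
We call $j$ the level of $Q$. Put $\beta'=2^{-\theta}\beta$. Applying $\mathrm E|D|^p\le\|D\|_2\|D\|_{2p-2}^{p-1}$ to each summand $D$, we obtain
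$$\mathrm E|Y_Q|^p\le e^{-\beta'\ell_j^\theta}(C\ell_j^dp^\nu)^p,\qquad p\ge2.\tag{6.2}$$
The variable $Y_Q$ depends only on the inputs in the concentric cube of side $3\ell_j$. Join two cubes if these enlargements overlap. The sum $S_J$ of the $Y_Q$ over all levels up to $J$ converges to $S$ in every $L^p$.

Fix $J$ with $P:=\ell_J^\theta\ge k$, and let $T$ be the graph of the cubes of level at most $J$. For $|z|\le\lambda:=c_0P^{1-b}$, with $c_0$ small, put
$$\xi_Q=\sum_{m=1}^k\frac{(zY_Q)^m}{m!},\qquad\mu(U)=\mathrm E\prod_{Q\in U}\xi_Q.$$
Then $\mu$ factorizes exactly over non-adjacent sets. Define
$$q_j=4\cdot3^d(1+\min\{j,J-j\})^2,\qquad h_j=\frac{\beta'\ell_j^\theta}{4q_j}.$$
Each level splits into $3^d$ classes of independent variables, and $\sum_j3^d/q_j\le1$. Hölder's inequality over the classes gives $|\mu(U)|\le\prod_{Q\in U}\|\xi_Q\|_{q_j}$, where $j$ is the level of $Q$.

By (6.2), with $x_j=C_3\lambda\ell_j^dq_j^\nu$ for a suitable constant $C_3$,
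$$\|\xi_Q\|_{q_j}\le e^{-4h_j}x_j\sum_{l=0}^{k-1}2^{-l}(x_jl^{\nu-1})^l.$$
We apply Lemma 3.2 with $p=P$ and $s=(C_3c_0q_j^\nu)^{1/a}\ell_j^\theta/P$. The ratio $\ell_j^\theta/P$ decays geometrically in $J-j$, whereas $q_j$ grows at most quadratically in $J-j$. Hence $2aPs^{1+\eta}\le h_j$ if $c_0$ is small, and
$$\|\xi_Q\|_{q_j}\le\delta_Q:=2x_je^{-3h_j}.$$

Put $t_Q=4x_je^{-2h_j}$. Since $q_j\le C(1+j)^2$, we have $t_Q\le C\lambda e^{-h_j}$ and $\sum_je^{-h_j}\le C$. A cube of level $j$ has at most $C\ell_j^d$ neighbours on each level. For small $c_0$, therefore, $t_Q\le1/2$ and
$$\tau_Q\le C\lambda\ell_j^d\le Cc_0\,\ell_j^\theta(\ell_j^\theta/P)^{b-1}\le h_j/3.$$
Thus Lemma 3.4 applies with $\varepsilon=0$. Let $T'$ consist of the cubes of level less than $J$. Each level has at most $n$ cubes, so
$$|\log Z_T|\le Cn,\qquad|\log Z_T-\log Z_{T'}|\le Cne^{-h_J}\le Cne^{-cP}.$$

Up to order $k$, the polynomials $Z_T$ and $Z_{T'}$ agree with the formal moment generating functions of $S_J$ and $S_{J-1}$. By Cauchy's inequality,
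$$|\Gamma_k(S_J)|\le nk!(CP^{b-1})^k,\qquad|\Gamma_k(S_J)-\Gamma_k(S_{J-1})|\le nk!(CP^{b-1})^ke^{-cP}.$$
Use the first bound for the least admissible $J$, for which $P\le2^\theta k$. Sum the second bound over all larger $J$, using $P^{(b-1)k}e^{-cP/2}\le(Ck^{b-1})^k$. This proves the upper bound.

For the last assertion, take the field (6.1) with $\Lambda=Q$, and let $I$ be the input at one site of $Q$. The approximation error in (A3) is at most $k^\nu\epsilon^{1/2}$, and it vanishes for $r\ge R$. So (A3) holds with $M=1$. Expanding $\log(1+\epsilon(e^z-1))$ on $|z|\le k$ gives $\Gamma_k(I)\ge\epsilon/2$. Hence $\Gamma_k(S)/n\ge(ck^{a+\nu})^k$ for all large $k$. □
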